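# A short proof of the convergence rate for covariance-based batch adjustment

Claude

*Autonomous unpublished manuscript*

Batch bias in gene expression data can be reduced by transforming the batches to a common covariance matrix. Lee, Dobbin, and Ahn estimated this transformation with a factor model and obtained the Frobenius error bound $o_p\{(p^4q^5\log(n)/n)^{1/2}\}$ for $p$ genes, $q$ factors, and $n$ arrays per batch. We give a short, self-contained proof that yields the smaller bound $O_p(n^{-1/2}p^{3/2}q)$. It uses their moment and nondegeneracy assumptions together with $q\log p=o(n)$, which is weaker than the growth condition invoked in their proof. It needs no expansion of an inverse matrix and no assumption on sample eigenvectors. We also show that the eigenvector assumption of the original theorem can never hold in its model, so removing it is necessary for the theorem to apply.

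**Keywords:** batch effect; factor model; matrix square root; rate of convergence

## 1. Introduction

Expression data from different laboratories may disagree in the correlations among genes as well as in their means and variances. Johnson *et al.* [1] corrected the location and scale of each gene by an empirical Bayes method. Lee *et al.* [2] corrected the entire covariance, multiplying the centered arrays of batch $i$ by an estimate of $\Sigma^{*1/2}\Sigma_i^{-1/2}$. Here $\Sigma_i$ is the covariance of the batch and $\Sigma^*$ is the target. Their main theorem states that, with the factor-based estimators of Fan *et al.* [3],

$$
\|\hat\Sigma^{*1/2}\hat\Sigma_i^{-1/2}-\Sigma^{*1/2}\Sigma_i^{-1/2}\|=o_p\left((p^4q^5\log(n)/n)^{1/2}\right). \tag{1}
$$

The proof in [2] controls $\hat\Sigma^{1/2}$ through an assumption on sample eigenvectors. It then expresses $\hat\Sigma^{-1/2}$ by the Sherman–Morrison–Woodbury formula, splits its error into six terms, and bounds them by adapting the calculations of [3]. Although the theorem lists no growth condition, Lemma 3 of [2] assumes polynomial growth of $p$ and $q$, and the last step of the proof invokes

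$$
p^{3/2}q=o\left((n/\log n)^{1/2}\right). \tag{2}
$$

In this paper, we avoid estimating the error of any inverse. One identity reduces (1) to a bound on the covariance error and a lower bound on the residual variances. We prove both directly, and no result of [2] or [3] is used.

The ingredients have precedents. Van Hemmen and Ando [4] proved the square root inequality of which our Lemma 1 is an elementary case; see also Schmitt [5]. Flamary *et al.* [6] used such a perturbation bound for a related covariance-matching map with sub-Gaussian data. The rate in our Lemma 2, and the idea of expanding the estimator around the true model, are due to Fan *et al.* [3]. Fan *et al.* [7] bounded the smallest eigenvalue of a thresholded factor estimator under exponential-type tails. Oliveira [8] showed that fourth moments suffice for lower tails of sample covariance matrices, and Ziemann *et al.* [9] treated such tails for dependent data by blocking. Our Lemma 3 is in the same spirit: it applies the inequality of Maurer [10] for nonnegative variables to blockwise residual sums of squares.

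Section 2 defines the estimator, and Section 3 states the results. Section 4 discusses their scope. All proofs are in the Appendix.

## 2. Covariance adjustment under a factor model

### 2.1. *Estimation within a batch*

We drop the batch subscript while considering a single batch. An array $\mathbf y\in\mathbb R^p$ is related to observed factors $\mathbf x=(X_1,\dots,X_q)^{\mathrm T}$ by

$$
\mathbf y=\mathbf B\mathbf x+\mathbf e,\qquad 
\Sigma=\operatorname{cov}(\mathbf y)=\mathbf B\operatorname{cov}(\mathbf x)\mathbf B^{\mathrm T}+\Sigma_0,
$$

where $\mathbf e=(\varepsilon_1,\dots,\varepsilon_p)^{\mathrm T}$ has covariance $\Sigma_0$. Arranging $n>q\geq1$ observations in columns gives $\mathbf Y=\mathbf B\mathbf X+\mathbf E$. With $\hat{\mathbf B}=\mathbf Y\mathbf X^{\mathrm T}(\mathbf X\mathbf X^{\mathrm T})^{-1}$ and $\hat{\mathbf E}=\mathbf Y-\hat{\mathbf B}\mathbf X$, the estimator of [3] is

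$$
\hat\Sigma=\hat{\mathbf B}\,\widehat{\operatorname{cov}}(\mathbf x)\hat{\mathbf B}^{\mathrm T}+\hat\Sigma_0,\qquad 
\hat\Sigma_0=n^{-1}\operatorname{diag}(\hat{\mathbf E}\hat{\mathbf E}^{\mathrm T}).
$$

Here $\widehat{\operatorname{cov}}(\mathbf x)=(n-1)^{-1}\mathbf X\mathbf H\mathbf X^{\mathrm T}$, and $\mathbf H=\mathbf I-n^{-1}\mathbf 1\mathbf 1^{\mathrm T}$ is the centering projection.

### 2.2. *The adjustment matrix*

For $K$ batches of size $n$ and nonrandom weights $w_k\geq0$ that sum to one, put

$$
\Sigma^*=\sum_{k=1}^Kw_k\Sigma_k,\qquad \hat\Sigma^*=\sum_{k=1}^Kw_k\hat\Sigma_k.
$$

Equal weights give the pooled target of [2], and a single unit weight gives adjustment toward a chosen batch. The adjustment matrix and its estimator are

$$
\mathbf A_i^{-1}=\Sigma^{*1/2}\Sigma_i^{-1/2},\qquad 
\hat{\mathbf A}_i^{-1}=\hat\Sigma^{*1/2}\hat\Sigma_i^{-1/2},
$$

where all square roots are symmetric and positive semidefinite.

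## 3. Asymptotic properties

We write $\|\cdot\|$ for the Frobenius norm and $\lambda_{\min}$ for the smallest eigenvalue. Both $p$ and $q$ may depend on $n$. The following are the first three assumptions of [2]. They apply to every batch, with constants that do not depend on $n$.

(i) The $n$ observations are independent copies of $(\mathbf y,\mathbf x)$, with $\mathbb E(\mathbf e\mid\mathbf x)=\mathbf 0$ and $\operatorname{cov}(\mathbf e\mid\mathbf x)=\Sigma_0$ diagonal. The vector $\mathbf x$ has a continuous distribution, that is, a density, and $q<p$.

(ii) We have $b_n=\mathbb E\|\mathbf y\|^2=O(p)$, $\max_\ell\mathbb EX_\ell^4\leq c$, $\max_j\mathbb E\varepsilon_j^4\leq d$, and $\lambda_{\min}(\operatorname{cov}(\mathbf x))\geq\sigma_1>0$.

(iii) We have $\lambda_{\min}(\Sigma_0)\geq\sigma_2>0$.

**Theorem 1** (Error of the estimated adjustment)

*Assume (i)–(iii) and $q\log p=o(n)$. Then $\hat\Sigma_i$ is invertible with probability tending to one, and*

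$$
\|\hat\Sigma^{*1/2}\hat\Sigma_i^{-1/2}-\Sigma^{*1/2}\Sigma_i^{-1/2}\|=O_p(n^{-1/2}p^{3/2}q).
$$

*In particular, (1) holds.*

Condition (2) implies $q\log p=o(n)$. Thus Theorem 1 covers the whole range treated by the original proof, with a bound smaller by the factor $(pq^3\log n)^{1/2}$. It also dispenses with the fourth assumption of [2], which concerns the orthonormal eigenvectors and eigenvalues $(\mathbf u_j,\lambda_j)$ of $\Sigma$ and $(\hat{\mathbf u}_j,\hat\lambda_j)$ of $\hat\Sigma$:

(iv) For every $j$, $\mathbb E(\hat{\mathbf u}_j\hat{\mathbf u}_j^{\mathrm T}\mid\hat\lambda_j)=\mathbf u_j\mathbf u_j^{\mathrm T}$. Almost surely, $\sum_j(\hat\lambda_j^{1/2}-\lambda_j^{1/2})^2\leq\sum_j(\hat\lambda_j-\lambda_j)^2$.

The next proposition explains why we state a growth condition and omit (iv). It is not needed to prove Theorem 1.

**Proposition 1** (Role of the assumptions)

*(a) Theorem 1 becomes false if $q\log p=o(n)$ is replaced by $q\log p=O(n)$.*

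*(b) No model with $1\leq q<n$ satisfies all of (i)–(iv).*

Part (b) shows that the statement printed in [2], with (i)–(iv) and no growth condition, is true for all $p$ and $q$, but only vacuously. Theorem 1 gives its conclusion under assumptions that can be met. By part (a), some growth condition is then unavoidable.

## 4. Discussion

The proof is short because $\hat\Sigma_i^{-1/2}$ enters only as a multiplier. Its operator norm must be bounded, but its error never has to be estimated. This removes the six-term expansion and all bounds on $\hat{\mathbf B}-\mathbf B$, $\hat\Sigma_0^{-1}-\Sigma_0^{-1}$, and the inverse factor covariance. Under the original condition (2), even Lemma 3 below can be skipped, since Lemma 2 already gives

$$
\lambda_{\min}(\hat\Sigma)\geq\sigma_2-\|\hat\Sigma-\Sigma\|=\sigma_2-o_p(1).
$$

We have identified $\Sigma^*$ with the weighted population covariance, as is implicit in Lemma 1 of [2]. If the intended target is another covariance matrix $\Sigma^\circ$, our Lemma 1 shows that the error increases by at most $\|\Sigma^\circ-\Sigma^*\|/\sigma_2$.

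Like the original theorem, Theorem 1 concerns the estimator before hard thresholding. Its bound tends to zero only when $p^3q^2=o(n)$, and we do not claim that the rate is optimal.

## Appendix

**Lemma 1** (Perturbation of a square root)

*If $\mathbf M$ and $\hat{\mathbf M}$ are symmetric positive semidefinite and $\lambda_{\min}(\mathbf M)\geq\sigma>0$, then*

$$
\|\hat{\mathbf M}^{1/2}-\mathbf M^{1/2}\|\leq\sigma^{-1/2}\|\hat{\mathbf M}-\mathbf M\|.
$$

**Lemma 2** (Mean error of the covariance estimator)

*Under (i) and (ii), $\mathbb E\|\hat\Sigma-\Sigma\|=O(n^{-1/2}pq)$.*

**Lemma 3** (Lower bound for the smallest eigenvalue)

*Under (i)–(iii), if $n\geq2q$, then*

$$
\Pr\{\lambda_{\min}(\hat\Sigma)<\sigma_2/8\}\leq p\exp\{-\sigma_2^2n/(128dq)\}.
$$

*Proof of Lemma 1.*

Take orthonormal eigenbases $\mathbf v_j$ and $\hat{\mathbf v}_k$ of the two matrices, with eigenvalues $\mu_j$ and $\hat\mu_k$. Then

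$$
\mathbf v_j^{\mathrm T}(\hat{\mathbf M}-\mathbf M)\hat{\mathbf v}_k
=(\hat\mu_k^{1/2}+\mu_j^{1/2})\,\mathbf v_j^{\mathrm T}(\hat{\mathbf M}^{1/2}-\mathbf M^{1/2})\hat{\mathbf v}_k,
$$

because both sides equal $(\hat\mu_k-\mu_j)\mathbf v_j^{\mathrm T}\hat{\mathbf v}_k$. Square, use $\mu_j\geq\sigma$, and sum over $j$ and $k$. □

*Proof of Lemma 2.*

Let $\mathbf P=\mathbf X^{\mathrm T}(\mathbf X\mathbf X^{\mathrm T})^{-1}\mathbf X$, an orthogonal projection of rank $q$, and put $\mathbf F=\mathbf E\mathbf P$. Since $\hat{\mathbf B}\mathbf X=\mathbf B\mathbf X+\mathbf F$ and $\hat{\mathbf E}=\mathbf E(\mathbf I-\mathbf P)$,

$$
\hat\Sigma=\frac{(\mathbf B\mathbf X+\mathbf F)\mathbf H(\mathbf B\mathbf X+\mathbf F)^{\mathrm T}}{n-1}
+\frac{\operatorname{diag}(\mathbf E\mathbf E^{\mathrm T}-\mathbf F\mathbf F^{\mathrm T})}{n}. \tag{3}
$$

Subtracting $\Sigma$ and collecting the terms that contain $\mathbf F$ gives

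$$
\begin{aligned}
\|\hat\Sigma-\Sigma\|\leq{}&\|\mathbf B\|^2\|\widehat{\operatorname{cov}}(\mathbf x)-\operatorname{cov}(\mathbf x)\|
+\|n^{-1}\operatorname{diag}(\mathbf E\mathbf E^{\mathrm T})-\Sigma_0\|\\
&+\frac{2}{n-1}\left(\|\mathbf B\mathbf X\|\|\mathbf F\|+\|\mathbf F\|^2\right).
\end{aligned}
$$

Note that $b_n=\mathbb E\|\mathbf B\mathbf x\|^2+\operatorname{tr}\Sigma_0$, so $\sigma_1\|\mathbf B\|^2\leq\mathbb E\|\mathbf B\mathbf x\|^2\leq b_n=O(p)$. The $q^2$ entries of $\widehat{\operatorname{cov}}(\mathbf x)$ are unbiased, and the bounded fourth moments make their variances uniformly $O(1/n)$. Hence the first term has mean $O(n^{-1/2}pq)$. The second involves $p$ centered averages, each of variance at most $d/n$, so its mean is at most $(pd/n)^{1/2}$.

For the third term, (i) gives $\mathbb E(\mathbf E^{\mathrm T}\mathbf E\mid\mathbf X)=(\operatorname{tr}\Sigma_0)\mathbf I$. Therefore

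$$
\mathbb E\|\mathbf F\|^2=q\operatorname{tr}\Sigma_0\leq qb_n,\qquad \mathbb E\|\mathbf B\mathbf X\|^2\leq nb_n.
$$

By the Cauchy–Schwarz inequality, its mean is at most $2b_n\{(nq)^{1/2}+q\}/(n-1)=O(n^{-1/2}pq)$. □

*Proof of Lemma 3.*

Since $\hat\Sigma-\hat\Sigma_0$ is positive semidefinite, it suffices to bound from below the diagonal entries of $\hat\Sigma_0$, which are

$$
s_j=\frac1n\min_{\beta\in\mathbb R^q}\sum_{t=1}^n(\varepsilon_{jt}-\beta^{\mathrm T}\mathbf x_t)^2.
$$

Fix $j$. Choose $m=\lfloor n/(2q)\rfloor\geq n/(4q)$ disjoint blocks $I_1,\dots,I_m$ of $2q$ observations each, and set

$$
Z_h=\frac1{2q}\min_{\beta\in\mathbb R^q}\sum_{t\in I_h}(\varepsilon_{jt}-\beta^{\mathrm T}\mathbf x_t)^2.
$$

Fitting the blocks separately can only reduce the residual sum of squares, so $s_j\geq(2q/n)\sum_hZ_h\geq(2m)^{-1}\sum_hZ_h$.

The $Z_h$ are independent and nonnegative. Given the factors, the errors in a block are centered and uncorrelated with a common variance of at least $\sigma_2$, and the fit leaves at least $q$ residual degrees of freedom. Thus $\mathbb EZ_h\geq\sigma_2/2$. Taking $\beta=\mathbf 0$ and using Jensen's inequality gives $\mathbb EZ_h^2\leq d$.

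As $e^{-z}\leq1-z+z^2/2$ for $z\geq0$, we obtain $\mathbb Ee^{-\theta Z_h}\leq\exp(-\theta\sigma_2/2+\theta^2d/2)$ for $\theta>0$. Markov's inequality with $\theta=\sigma_2/(4d)$ now yields

$$
\Pr(s_j<\sigma_2/8)\leq\Pr\Big(\sum_hZ_h<m\sigma_2/4\Big)
\leq e^{m(-\theta\sigma_2/4+\theta^2d/2)}=e^{-m\sigma_2^2/(32d)}.
$$

Sum over $j$ and use $m\geq n/(4q)$. □

*Proof of Theorem 1.*

By Lemma 3 and $q\log p=o(n)$, the event $\lambda_{\min}(\hat\Sigma_i)\geq\sigma_2/8$ has probability tending to one. On this event, the relation $\mathbf A_i^{-1}\Sigma_i^{1/2}=\Sigma^{*1/2}$ gives

$$
\hat{\mathbf A}_i^{-1}-\mathbf A_i^{-1}
=\left\{(\hat\Sigma^{*1/2}-\Sigma^{*1/2})-\mathbf A_i^{-1}(\hat\Sigma_i^{1/2}-\Sigma_i^{1/2})\right\}\hat\Sigma_i^{-1/2}.
$$

The last factor has operator norm at most $(8/\sigma_2)^{1/2}$. All eigenvalues of $\Sigma_i$ and $\Sigma^*$ are at least $\sigma_2$, so Lemma 1 implies

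$$
\|\hat{\mathbf A}_i^{-1}-\mathbf A_i^{-1}\|
\leq\frac{\sqrt8}{\sigma_2}\left(\|\hat\Sigma^*-\Sigma^*\|+\|\mathbf A_i^{-1}\|\,\|\hat\Sigma_i-\Sigma_i\|\right).
$$

Both covariance errors are $O_p(n^{-1/2}pq)$ by Lemma 2 and the triangle inequality. Moreover, $\|\mathbf A_i^{-1}\|^2\leq\operatorname{tr}(\Sigma^*)/\sigma_2=O(p)$. This proves the rate $O_p(n^{-1/2}p^{3/2}q)$. Its ratio to the rate in (1) is $(pq^3\log n)^{-1/2}\to0$, so (1) follows. □

*Proof of Proposition 1.*

(a) Take $q=1$, $p=3^n$, $\mathbf B=\mathbf 0$, and a standard normal factor. Let the errors be independent of each other and of the factor, with values $0,1,-1$ having probabilities $1/2,1/4,1/4$. Then (i)–(iii) hold and $q\log p=n\log3$. With probability $1-(1-2^{-n})^p\to1$, some row of $\mathbf Y$ vanishes. The same row of $\hat\Sigma$ then vanishes, and $\hat\Sigma^{-1/2}$ does not exist.

(b) Suppose that (i)–(iv) hold. Then $\mathbb E(\mathbf u_j^{\mathrm T}\hat{\mathbf u}_j)^2=1$, which forces $\hat{\mathbf u}_j=\pm\mathbf u_j$. Hence $T=\mathbf u_1^{\mathrm T}\hat\Sigma\mathbf u_2=0$ almost surely.

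Given $\mathbf X$, formula (3) expresses $T$ as a polynomial of degree at most two in the independent centered columns $\mathbf e_1,\dots,\mathbf e_n$ of $\mathbf E$. The terms containing both $\mathbf e_1$ and $\mathbf e_2$ sum to $\mathbf e_1^{\mathrm T}\mathbf M\mathbf e_2$, where

$$
\mathbf M=\frac{(\mathbf P\mathbf H\mathbf P)_{12}}{n-1}\mathbf N-\frac{\mathbf P_{12}}{n}\operatorname{diag}(\mathbf N),\qquad 
\mathbf N=\mathbf u_1\mathbf u_2^{\mathrm T}+\mathbf u_2\mathbf u_1^{\mathrm T}\neq\mathbf 0.
$$

Every other term has conditional mean zero after multiplication by $\mathbf e_1\mathbf e_2^{\mathrm T}$, with integrability ensured by (ii). Thus $\mathbf 0=\mathbb E(T\mathbf e_1\mathbf e_2^{\mathrm T}\mid\mathbf X)=\Sigma_0\mathbf M\Sigma_0$, and $\mathbf M=\mathbf 0$. Fix a nonzero entry of $\mathbf N$, and let $\delta=1$ if it is diagonal and $\delta=0$ otherwise. Then, almost surely,

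$$
(n-1)^{-1}(\mathbf P\mathbf H\mathbf P)_{12}-\delta n^{-1}\mathbf P_{12}=0. \tag{4}
$$

The left side is a rational function of $\mathbf X$, and $\mathbf X$ has a density. Therefore (4) holds for every $\mathbf X$ of rank $q$.

Since $q<n$, we can choose such an $\mathbf X$ with $\mathbf X\mathbf 1=\mathbf 0$. Then $\mathbf P\mathbf H\mathbf P=\mathbf P$. As $\mathbf P\neq\mathbf 0$ and $\mathbf P\mathbf 1=\mathbf 0$, some off-diagonal entry of $\mathbf P$ is nonzero. After permuting the columns of $\mathbf X$, we may take it to be $\mathbf P_{12}$. This contradicts (4), because $(n-1)^{-1}>\delta n^{-1}$. □
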